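# Factual Endpoints Limit Neighborhood-Guided Flow Matching over Lipschitz Conditional Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Neighborhood-guided flow matching (NGFM) trains a conditional generator on factual outcomes and on outcomes borrowed from opposite-arm neighbors. Its analysis controls the borrowed endpoints and leaves the error of fitting the flow as a residual. We determine the resulting error when the objective is minimized over Wasserstein-Lipschitz conditional laws on $[0,1]$, with any fixed Lipschitz budget at least the true one. Covariates are uniform on a torus of dimension $d\ge2$, and the propensity is constant. Let $m$ be the expected size of an arm and $\alpha$ its borrowed share of endpoint mass. If the donors are sufficiently accurate and $1-\alpha\gg m^{-1/(2d)}$, the worst-case conditional $W_1$ error has exact order $\sqrt{1-\alpha}\,m^{-1/(4d)}$. The minimax rate is $m^{-1/(d+2)}$. Under fixed overlap, no choice of NGFM's neighborhood parameters improves the exponent $1/(4d)$. For $d\ge3$ and mild polynomial imbalance, a suitable choice gives the scarce arm a polynomially smaller worst-case error than the abundant arm. Replacing the factual endpoints by neighborhood laws restores the minimax rate up to a logarithm.

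## 1 Introduction

A conditional generator for potential outcomes sees at most one outcome at each covariate value. NGFM (Anonymous, 2027) adds supervision by using the outcomes of nearby opposite-arm units as endpoints of flow-matching paths. When the conditional laws are Lipschitz in $W_1$, its guarantee has the form

$$\text{error}\ \lesssim\ \alpha\big(\bar d+K_{\rm eff}^{-1/2}\big)+\text{flow residual}.\tag{1}$$

Here $\bar d$ is the weighted donor distance and $K_{\rm eff}$ is the effective number of donors. With well-chosen neighborhoods, the first term has the minimax order. No rate is given for the residual. The explicit part of (1) is also smallest at $\alpha=0$, so it does not explain why borrowing should help.

We therefore ask: *if the objective is minimized over the class of laws that this theory assumes, how accurate is the result, and what does borrowing contribute?*

The answer comes from a competition for the Lipschitz budget. Units in an arm of size $m$ are about $\rho=m^{-1/d}$ apart, so the fitted law can move by $\rho$ in $W_1$ from one unit to the next. This is enough to place a bump of width and mass $\sqrt\rho$ at each factual outcome, which lowers the loss by order $\sqrt\rho$. Tracking a true signal of amplitude $s$ lowers it only by order $s^2$. Signals smaller than $\rho^{1/4}$ can thus be sacrificed to the bumps. Accurate borrowed endpoints do not reward bumps, and they dilute the incentive by the factor $1-\alpha$.

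We make this precise in the setting of Section 3. First, we prove matching upper and lower bounds of order $\sqrt{1-\alpha}\,m^{-1/(4d)}$, for accurate donors and a factual share that is not too small. These include purely factual flow matching and perfect donors. Second, under fixed overlap, we prove the lower bound for NGFM's own donor rule with every choice of its parameters. Third, we show when borrowing gives a polynomial improvement, and that removing the factual endpoints recovers a nearly optimal rate.

## 2 Related work

**Conditional laws and neighborhoods.** Dombry et al. (2023) show that local averaging attains the minimax rate $m^{-1/(d+2)}$ for $W_1$-Lipschitz scalar laws. Bénézet et al. (2024) study such estimators and train Lipschitz networks on nearest-neighbor laws. Proposition 1 uses that idea with the flow-matching loss.

**Guarantees for flow matching.** Flow matching (Lipman et al., 2023) has stability bounds in terms of velocity error (Benton et al., 2024). Statistical upper bounds are known for suitably sized network classes, including conditional ones (Huang et al., 2027). We study minimization over the smoothness class itself and prove lower bounds.

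**Suboptimal empirical minimization.** Empirical minimizers can miss the minimax rate over large classes (Birgé & Massart, 1993; Kur et al., 2020; Bilodeau et al., 2023). The preprint arXiv:2612.35456 treats least squares in convex and Lipschitz regression. For Lipschitz least squares with $d\ge3$, the classical entropy bound gives root mean squared error $O(m^{-1/(2d)})$. Our lower bound $m^{-1/(4d)}$ is polynomially worse than that upper bound. We know of no earlier result giving this exponent or the dependence on $\alpha$.

We borrow the use of a piecewise affine hard instance from Kur et al. (2020), and the half-mixture argument from likelihood theory (van de Geer, 1993). We also use chaining, the cone argument of Stone (1977), and an identity of Verdú (2010).

## 3 Neighborhood guidance over Lipschitz laws

### 3.1 Causal target and generator class

We observe $n$ independent units. Covariates $X_i$ are uniform on $\mathbb T=\mathbb R^d/\mathbb Z^d$, with $d\ge2$ and geodesic distance $|x-x'|$. Treatments $A_i$ are Bernoulli$(p)$ and independent of the covariates. The arms are fitted separately, so we describe arm 1. Its outcomes have conditional law $P_x$ on $[0,1]$. Put $m=np\ge2$ and $\rho=m^{-1/d}$.

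Let $\mathcal K_L$ contain the families $Q=(Q_x)$ of laws on $[0,1]$ satisfying $W_1(Q_x,Q_{x'})\le L|x-x'|$. The truth lies in $\mathcal K_1$. We fit over $\mathcal K_L$ for a fixed $L\ge1$. The encoder is the identity, so NGFM's alignment penalty is constant.

For a single law $Q$, draw $Y\sim Q$ and $Z\sim N(0,1)$ independently, and set
$$v_Q(z,t)=\mathbb E[Y-Z\mid (1-t)Z+tY=z].$$
This velocity generates $Q$ (Anonymous, 2027, Appendix B). Its flow-matching loss at an endpoint $y$ is
$$\ell(Q,y)=\int_0^1\mathbb E\big\{v_Q((1-t)Z+ty,t)-(y-Z)\big\}^2dt .$$

### 3.2 Factual and borrowed endpoints

A treated unit has endpoint law $\nu_i=\delta_{Y_i}$ and weight $w_i\propto1$. A control unit has a donor law $\nu_i=\widehat Q_i$ and weight $w_i\propto r_i\in[0,1]$. The weights sum to one. The estimator $\widehat P$ is any measurable minimizer over $\mathcal K_L$ of
$$\mathcal L(Q)=\sum_i w_i\int\ell(Q_{X_i},y)\,\nu_i(dy).\tag{2}$$
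Minimizers exist by compactness and lower semicontinuity. The worst-case risk is
$$\mathcal R=\sup_{P\in\mathcal K_1}\mathbb E\int_{\mathbb T}W_1(\widehat P_x,P_x)\,dx .$$

The *NGFM rule* has parameters $1\le R\le K<n$. Let $s_i$ be the distance from $X_i$ to its $K$th nearest unit in either arm. The donors are the $K$ nearest treated units, or all of them if there are fewer. With $d_{i,R}$ the distance to the $R$th donor,
$$\widehat Q_i=\sum_jq_{ij}\delta_{Y_j},\qquad q_{ij}\propto e^{-|X_i-X_j|^2/(2s_i^2)},\qquad r_i=e^{-\frac12(d_{i,R}/s_i-1)_+^2}.$$
If fewer than $R$ units are treated, $r_i=0$.

## 4 How accurate can the minimizer be?

Proofs are in Appendices A and B. Constants may depend on $d$ and $L$.

**The factual share determines the rate.** Suppose all reliabilities equal a constant $r\in[0,1]$. The donor laws on $[0,1]$ may depend on all the data, and even on $P$. Define
$$\alpha=\frac{(1-p)r}{p+(1-p)r},\qquad \varepsilon=\sup_{P\in\mathcal K_1}\mathbb E\sum_{A_i=0}w_iW_1(\widehat Q_i,P_{X_i}),\qquad \Gamma=(1-\alpha)\,m^{-1/(2d)}.$$
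Thus $\varepsilon$ is the borrowed-endpoint error controlled by the first term of (1).

**Theorem 1 (Exact rate).** *With constant reliability,*
$$\mathcal R\le C\big(\sqrt\Gamma+\sqrt{\varepsilon\log n}+m^{-1/(d+2)}\big).$$
*Along any sequence with $m\to\infty$ and $m^{-1/d}+\varepsilon\log n=o(\Gamma)$,*
$$\mathcal R\asymp\sqrt{1-\alpha}\;m^{-1/(4d)}.$$
*The lower bound also holds for every estimator in $\mathcal K_L$ whose loss is within $c\Gamma$ of the minimum, for a constant $c>0$.*

Taking $r=0$ shows that factual flow matching has rate $m^{-1/(4d)}$. Perfect donors, $\widehat Q_i=P_{X_i}$, leave the lower bound intact. In the range of the theorem, the residual in (1) is therefore the dominant term for this estimator. The hard instance has smooth outcome densities that converge uniformly to one.

**Tuning the neighborhoods does not remove the barrier.** Small neighborhoods need not satisfy the accuracy condition of Theorem 1. The next result covers them too.

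**Theorem 2 (Every neighborhood size).** *Fix $p_0>0$. There are $c,n_0>0$, depending only on $d,L,p_0$, such that the NGFM rule has $\mathcal R\ge c\,n^{-1/(4d)}$ for all $n\ge n_0$, $p\ge p_0$ and $1\le R\le K<n$.*

One arm always has propensity at least $1/2$. So the worst-case error averaged over both arms is at least $c\,n^{-1/(4d)}$ for large $n$, whatever the imbalance.

**The scarce arm can be learned better.** Most endpoints in a scarce arm are borrowed, which protects it.

**Corollary 1 (Reversal between arms).** *Let $d\ge3$, and fix $R$ and $0<\vartheta<\frac{d-2}{2d(d+2)}$. Let $n\to\infty$ with $m^{-\vartheta}\le p\le1/2$. Use the NGFM rule in both arms with $K=\lceil m^{2/(d+2)}/p\rceil$. The worst-case risks of the two arms satisfy*
$$\mathcal R_1\asymp p^{\frac12-\frac1{4d}}\,n^{-1/(4d)},\qquad \mathcal R_0\asymp n^{-1/(4d)}.$$

Borrowing improves the scarce arm by a factor $\sqrt p$ over factual training. When $p\to0$, that arm has both fewer outcomes and a smaller worst-case error.

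**Removing the factual endpoints restores the rate.** For every unit $i$ in either arm, let $\widetilde Q_i$ be the empirical law of the treated outcomes $Y_j$ with $j\ne i$ and $|X_j-X_i|\le h$. Omit units with no such neighbor.

**Proposition 1 (Neighborhood endpoints only).** *Take $h=(\log m/m)^{1/(d+2)}$. For large $m$, minimizing (2) over $\mathcal K_L$ with $\nu_i=\widetilde Q_i$ and equal weights gives $\mathcal R\le Ch$.*

## 5 Conclusion

Over Lipschitz conditional laws, the factual term limits the accuracy of NGFM's objective. In the regime of Theorem 1, borrowing helps by exactly the square root of the factual share. The same loss and class become nearly minimax when every endpoint law is a suitably sized neighborhood.

## A Detailed analysis of the loss

Let $U$ be the uniform law on $[0,1]$ and $\phi_\sigma$ the $N(0,\sigma^2)$ density. For a signed measure $\mu$, write $\mu^\sigma=\mu*\phi_\sigma$ and let $F_\mu$ be its distribution function. All outcome laws below are on $[0,1]$, and $W_1(T,Q)=\|F_T-F_Q\|_1$. Define
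$$\mathcal D(T,Q)=\int_0^\infty \mathrm{KL}(T^\sigma\|Q^\sigma)\,d\sigma .$$

**Lemma 1 (The loss as a divergence).**

(i) *$\ell(Q,y)=\mathcal D(\delta_y,Q)$. Hence $\ell$ is convex in $Q$, and $\int\{\ell(Q,y)-\ell(T,y)\}T(dy)=\mathcal D(T,Q)$.*

(ii) *$W_1(T,Q)^2\le\|F_T-F_Q\|_2^2\le4\mathcal D(T,Q)$.*

(iii) *If $Q\ge\lambda U$ with $0<\lambda\le1/2$, then for all laws $\nu,\nu'$,*
$$\Big|\int\ell(Q,y)(\nu-\nu')(dy)\Big|\le C\log(1/\lambda)\{W_1(\nu,\nu')+\lambda\}.$$

*Proof.* (i) Let $\mu_\sigma$ be the posterior mean under prior $Q$ and noise $N(0,\sigma^2)$. Put $e_\sigma=\mathbb E\{y-\mu_\sigma(y+\sigma Z)\}^2\le1$. With $\sigma=(1-t)/t$, the velocity residual is $(\mu_\sigma-y)/(1-t)$. Therefore $\ell(Q,y)=\int_0^\infty e_\sigma\sigma^{-2}d\sigma$.

The mismatched-estimation identity (Verdú, 2010), for the true law $\delta_y$, states that
$$k_\sigma(y):=\mathrm{KL}(\delta_y^\sigma\|Q^\sigma)=\int_\sigma^\infty e_v\,v^{-3}dv .$$
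Integrating over $\sigma$ proves the first claim. For the last claim, average $\int\delta_y^\sigma\log(T^\sigma/Q^\sigma)$ over $y\sim T$. The subtraction is legitimate because $\int\ell(T,y)T(dy)\le\mathbb E(Y-Z)^2\le2$.

(ii) Both smoothed densities are at most $(\sqrt{2\pi}\sigma)^{-1}$. Thus
$$\mathrm{KL}(T^\sigma\|Q^\sigma)\ge\int\big(\sqrt{T^\sigma}-\sqrt{Q^\sigma}\big)^2\ge\tfrac{\sqrt{2\pi}}4\,\sigma\|T^\sigma-Q^\sigma\|_2^2 .$$
Plancherel's theorem and $\int_0^\infty\sigma\omega^2e^{-\sigma^2\omega^2}d\sigma=1/2$ give $\mathcal D(T,Q)\ge\frac{\sqrt{2\pi}}8\|F_T-F_Q\|_2^2$.

(iii) For $\sigma\le1$, restrict $Q$ to an interval of length $\sigma$ containing $y$. Convexity gives $k_\sigma(y)\le\log(1/(\lambda\sigma))+1/2$. Hence $0\le\int_0^\lambda k_\sigma\,d\sigma\le C\lambda\log(1/\lambda)$.

Since $(\log Q^\sigma)'(z)=(\mu_\sigma(z)-z)/\sigma^2$, we have $|k_\sigma'(y)|\le\sigma^{-2}\sqrt{e_\sigma}$. Cauchy–Schwarz gives
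$$\int_\lambda^\infty|k'_\sigma(y)|\,d\sigma\le\sqrt{k_\lambda(y)\log(1/\lambda)}+1\le C\log(1/\lambda).$$
The claim follows by coupling $\nu$ and $\nu'$. ∎

**Lemma 2 (Gaussian smoothing).** *Let $W=W_1(Q,Q')$.*

(a) *$\|Q^\sigma-Q'^\sigma\|_1\le W/\sigma$. Also $|Q^\sigma-Q'^\sigma|\le WH_\sigma$, where $H_\sigma(z)=\sup_{y\in[0,1]}|\phi_\sigma'(z-y)|$ and $\int H_\sigma\le C/\sigma^2$ for $\sigma\le1$.*

(b) *For any law $T$ and $\sigma\ge\sigma_0>0$, $\int(Q^\sigma-Q'^\sigma)^2/T^\sigma\le C_{\sigma_0}W^2/\sigma^2$.*

(c) *Let $Y_j\sim P_j$ be independent, with probability weights $\omega_j\le b$. For $\nu=\sum\omega_j\delta_{Y_j}$ and $T=\sum\omega_jP_j$, we have $\mathbb E\chi^2(\nu^\sigma\|T^\sigma)\le Cb/\{\sigma(1+\sigma)\}$.*

(d) *If $0<\eta\le1/8$, $|y-\frac12|\le\eta$ and $|z-\frac12|\ge2\eta$, then $|\phi'_\sigma(z-y)|\le8\eta^{-2}U^\sigma(z)$ for all $\sigma$.*

*Proof.* We have $Q^\sigma-Q'^\sigma=\phi_\sigma'*(F_Q-F_{Q'})$, which gives (a). Part (b) follows from Minkowski's inequality, convexity of $1/t$, and
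$$\int\frac{\phi'_\sigma(z-y)^2}{\phi_\sigma(z-y')}dz=\sigma^{-4}\{\sigma^2+(y-y')^2\}\,e^{(y-y')^2/\sigma^2}.$$

For (c), note that $\operatorname{Var}\nu^\sigma(z)\le b\,T^\sigma(z)\sup_{y\in[0,1]}\phi_\sigma(z-y)$. The supremum integrates to $1+(\sqrt{2\pi}\sigma)^{-1}$, which settles $\sigma\le1$. For $\sigma\ge1$, apply (b) to each independent centered summand.

For (d), suppose $z\ge y+\eta$; the other case is symmetric. For $y'\in[y+\eta/2,y+\eta]$,
$$\phi_\sigma(z-y')\ge\phi_\sigma(z-y)\,e^{\eta(z-y)/(4\sigma^2)}\ge\tfrac\eta4|\phi'_\sigma(z-y)|.$$
Integrate over $y'$. ∎

The next lemma locates the fluctuations of the loss at noise levels $\sigma\approx\sqrt\rho$.

**Lemma 3 (Fluctuations at each noise level).** *Fix finitely many points $x_i$, independent $Y_j\sim P_j$, and probability weights $\omega_{ij}$ with row sums $\omega_i>0$. Suppose $B\ge1$ satisfies*
$$m^2\sum_j\Big(\sum_i\omega_{ij}\Big)^3\le B,\qquad \sum_i\omega_i\,\#\{i':|x_{i'}-x_i|\le\sqrt d\rho\}\le B.\tag{3}$$
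*For $0<\lambda\le1$, let $\mathcal Q$ contain the $Q\in\mathcal K_L$ with $Q_{x_i}\ge\lambda P_j$ whenever $\omega_{ij}>0$. There is a fixed integrable function $\Phi$ on $(0,\infty)$ such that*
$$\mathbb E\sup_{Q,Q'\in\mathcal Q}\Big|\sum_{i,j}\omega_{ij}\int(\delta_{Y_j}-P_j)^\sigma\log\frac{Q^\sigma_{x_i}}{Q'^\sigma_{x_i}}\Big|\le C_\lambda B\,\Phi(\sigma/\sqrt\rho).$$

*Proof.* Partition the rows into singletons at level $0$. At level $l\ge1$, use dyadic cubes of side in $(2^{l-2}\rho,2^{l-1}\rho]$, stopping at the whole torus. Then $2^l\rho\le4$ at every level.

For a nonempty cell $I$, let $\omega_I$ be its weight. Let $Q_I,P_I,\nu_I$ be the weighted averages of $Q_{x_i},P_j,\delta_{Y_j}$ over its pairs. With $I^+$ the parent cell, define
$$\pi_I=\frac{\omega_I}{\omega_{I^+}},\qquad h_I=\frac{2^l\rho}{\pi_I},\qquad b_I=\max_j\frac{\sum_{i\in I}\omega_{ij}}{\omega_I},\qquad g_I=\log\frac{Q_I^\sigma}{Q_{I^+}^\sigma}.$$
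For the top cell, use $P_I$ in place of $Q_{I^+}$ and set $\pi_I=1$. By telescoping, the required expectation is at most $2\sum_I\omega_IE_I$, where
$$E_I=\mathbb E\sup_{Q}\Big|\int(\nu_I-P_I)^\sigma g_I\Big|.$$

Both $Q_I$ and $Q_{I^+}$ dominate $\lambda\pi_IP_I$, and their $W_1$ distance is at most $C2^l\rho$. Also
$$|g_I|\le\log\Big(1+\frac{|Q_I^\sigma-Q_{I^+}^\sigma|}{\lambda\pi_IP_I^\sigma}\Big).$$
This yields three estimates.

- Since $\log^2(1+v)\le v$, Lemma 2(a) gives $\int P_I^\sigma g_I^2\le Ch_I/\sigma$. Cauchy–Schwarz and Lemma 2(c) give $E_I\le C\sqrt{h_Ib_I}/\sigma$.
- For $\sigma\le1$, use the envelope $\log(1+Ch_IH_\sigma/P_I^\sigma)$ and $\mathbb E|\nu_I^\sigma-P_I^\sigma|\le2P_I^\sigma$. Jensen's inequality gives $E_I\le2\log(1+Ch_I/\sigma^2)$.
- For $\sigma\ge1$, Cauchy–Schwarz and Lemma 2(b,c) give $E_I\le Ch_I/\sigma^2$.

At level $l$ we have $\sum_I\omega_Ih_I\le CB2^l\rho$. For $l=0$ this is the second condition in (3). For $l\ge1$ it holds because a cube has at most $2^d$ children.

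At level $l\ge1$ there are at most $Cm2^{-ld}$ cells. Hölder's inequality and the first condition in (3) give
$$\sum_I\omega_Ib_I\le CB2^{-2ld/3}\le CB2^{-4l/3}.$$
The same bound is trivial for $l=0$. Summing the three estimates by Cauchy–Schwarz and Jensen proves the lemma with
$$\Phi(v)=\sum_{l\ge0}\min\{\log(1+2^l/v^2),\ 2^{-l/6}/v\}.$$
Splitting at $v=2^{-l}$ and $v=2^{2l}$ shows that the $l$th term has integral $O((l+1)2^{-l/6})$. ∎

## B Proofs of the main results

Let $M=\sum_iA_i$. We work on the event $m/2\le M\le2m$, whose complement has probability at most $2e^{-m/8}$. Expectations include its indicator where needed. With constant reliability, the total factual weight then lies between $(1-\alpha)/2$ and $2(1-\alpha)$. The normalized factual weights $\omega_{jj}=1/M$ satisfy (3) with $\mathbb EB\le C$. Also $n^{-2}\log n\le1/n\le\Gamma m^{-3/4}$.

### B.1 The upper bound in Theorem 1

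Set $T=(1-n^{-2})P+n^{-2}U$ and $\bar Q=(T+\widehat P)/2$. Convexity gives $\mathcal L(\bar Q)\le\mathcal L(T)$. Thus
$$0\le\sum_iw_i\int g_i\,d\nu_i,\qquad g_i=\ell(T_{X_i},\cdot)-\ell(\bar Q_{X_i},\cdot).$$
Write $\nu_i=T_{X_i}+(P_{X_i}-T_{X_i})+(\nu_i-P_{X_i})$.

By Lemma 1(i,ii), the first part contributes at most $-\sum_iw_iW_1(T_{X_i},\widehat P_{X_i})^2/16$. By Lemma 1(iii), the second contributes $O(n^{-2}\log n)$.

For the third part, both $T$ and $\bar Q$ dominate $P/4$. Lemma 3, integrated over $\sigma$, bounds the expected contribution of the factual rows by $C\Gamma$. Lemma 1(iii) bounds that of the borrowed rows by $C(\varepsilon+n^{-2})\log n$. Consequently
$$\mathbb E\sum_iw_iW_1(\widehat P_{X_i},P_{X_i})\le C\sqrt{\Gamma+\varepsilon\log n}.$$

The function $x\mapsto W_1(\widehat P_x,P_x)$ is $2L$-Lipschitz. The measure $\sum_iw_i\delta_{X_i}$ is a mixture of the empirical measures of the treated units and of all units. For $N$ uniform points, binning at width $h$ bounds the expected $W_1$ distance to the uniform law by $C\{h+(Nh^d)^{-1/2}\}$. Passing to the integral over $x$ therefore costs at most $Cm^{-1/(d+2)}$. This proves the upper bound.

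Since $m^{-1/(d+2)}\le\sqrt\rho$, the bound is $O(\sqrt\Gamma)$ under the additional hypotheses of the theorem. ∎

### B.2 Donor reuse under the NGFM rule

Suppose $p\ge p_0$. Put $w_{jj}=w_j$ for treated units and $w_{ij}=w_iq_{ij}$ for borrowed pairs. We show that these weights satisfy (3) with $\mathbb EB\le C$, uniformly in $K$ and $R$. Since $w_i\le2/m\le C/n$, the second quantity in (3) has bounded mean.

Let $n_i\sim\mathrm{Bin}(K,p)$ count the treated units among the $K$ pooled neighbors of $i$. Each is a donor with unnormalized weight at least $e^{-1/2}$. Hence $q_{ij}\le4/(1+n_i)$, and $\mathbb E\max_jq_{ij}^6\le CK^{-6}$.

Let $\deg_j$ count the queries using donor $j$. Lift the torus to the unit cube centered at $X_j$, and cover it by boundedly many cones of angular diameter below $\pi/3$. Order the units in each cone by distance from $X_j$. A query preceded by $K$ treated units in its cone is closer to all of them than to $X_j$, so it does not use $j$. Each cone's count is thus dominated by a sum of $K$ geometric variables. This gives $\mathbb E\deg_j^5\le CK^5$.

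By Hölder's inequality, with the last two sums taken over donor pairs,
$$\sum_j\Big(\sum_iq_{ij}\Big)^3\le\sum_{(i,j)}\deg_j^2q_{ij}^3\le\sum_{(i,j)}\big(K^{-5}\deg_j^4+K^5q_{ij}^6\big).$$
The right side has mean $O(n)$. Since $\sum_iw_{ij}\le(1+\sum_iq_{ij})/M$, the first quantity in (3) also has bounded mean.

### B.3 The lower bounds in Theorems 1 and 2

We prove both together. For Theorem 1, the *pairs* are the factual pairs $(j,j)$, with weights $w_{jj}=w_j$. For Theorem 2, they are all the pairs of Section B.2, and we set $\Gamma=\sqrt\rho$. In that case we argue along an arbitrary sequence of admissible $p,K,R$, and constants may depend on $p_0$. In both cases:

- the total pair weight is at most $2\Gamma/\sqrt\rho$;
- each factual pair has weight at least $c\Gamma/(m\sqrt\rho)$;
- the normalized pair weights satisfy (3) with $\mathbb EB\le C$;
- $\rho=o(\Gamma)$.

We choose constants in the order $\tau,\Lambda,\eta,\sigma_0,\kappa$. Here $\Lambda$ is large and the others are small, with $\tau\le1/2$ and $\eta\le1/8$. Numbered constants $c_0,c_1,c_2,C_1$ do not depend on these five. We assume only that $\mathcal L(\widehat P)\le\min\mathcal L+\tau\Gamma$.

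We apply Markov's inequality five times at level $1/10$, always to variables that do not involve $\widehat P$. We also discard finitely many events of vanishing probability. All the resulting bounds hold together with probability at least $1/3$ for large $n$.

**The hard instance.** Choose $s\in[\kappa\sqrt\Gamma/2,\kappa\sqrt\Gamma]$ with $1/(2s)$ an integer. Then $s\to0$ and $\rho=o(s)$. Let $f(t)=\operatorname{dist}(t,2s\mathbb Z)$.

Take a smooth $\zeta:\mathbb R\to[0,\frac12]$, supported in $[\frac12-\eta,\frac12+\eta]$ and equal to $\frac12$ on disjoint intervals $J_1,\dots,J_d$. Let $\Psi_k$ be a smooth probability density with compact support inside $J_k$. Define
$$F_{P_x}=F_U+\frac1d\sum_{k=1}^df(x_k)\Psi_k .$$
Then $P\in\mathcal K_1$ and $W_1(P_x,U)\le s$. The density of $P_x$ is $1+O_\eta(s)$, so eventually $U/2\le P_x\le2U$.

We will show that an accurate fit spends part of its Lipschitz budget on the intervals $J_k$, and that redirecting this part lowers the loss.

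**Step 1: The available gain is $O(\Gamma)$.** The gain $G(T)=\mathcal L(U)-\mathcal L(T)$ is concave, with $G(U)=0$. Let $\mathcal Q_\lambda=\{T\in\mathcal K_L:T_x\ge\lambda U\text{ for all }x\}$. Uniformly over $T\in\mathcal Q_\lambda$,
$$G(T)=-\bar{\mathcal D}(T)+V(T)+\int_0^\infty N_\sigma(T)\,d\sigma+o(\Gamma),\tag{4}$$
where
$$\bar{\mathcal D}(T)=\sum_iw_i\mathcal D(U,T_{X_i}),\qquad N_\sigma(T)=\sum_{\rm pairs}w_{ij}\int(\delta_{Y_j}-P_{X_j})^\sigma\log\frac{T_{X_i}^\sigma}{U^\sigma}.$$
The term $V(T)$ is an average, with row weights $w_i$, of quantities
$$\int_0^\infty\!\!\int(P_x-U)^\sigma\log\frac{T^\sigma_{X_i}}{U^\sigma}\,dz\,d\sigma.$$
The remainder in (4) occurs only for Theorem 1. It comes from replacing $\widehat Q_i$ by $P_{X_i}$, using Lemma 1(iii).

Put $\beta(v)=v-\log(1+v)$, so that $\mathrm{KL}(U^\sigma\|T_x^\sigma)=\int U^\sigma\beta(T_x^\sigma/U^\sigma-1)$. For $v\ge\lambda-1$,
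$$\log^2(1+v)+\beta'(v)^2\le C_\lambda\beta(v).\tag{5}$$
The density bound and Lemma 2(b) give $\int_0^\infty\chi^2(P_x^\sigma\|U^\sigma)d\sigma\le C_\eta s^2$. Cauchy–Schwarz therefore gives
$$|V(T)|\le C_{\lambda,\eta}\,s\sqrt{\bar{\mathcal D}(T)}.\tag{6}$$

Lemma 3 and three applications of Markov's inequality give, for $\Lambda$ large,
$$\int_0^\infty\sup_{\mathcal Q_{1/2}}|N_\sigma|\,d\sigma\le C_1\Gamma,\quad \int_0^\infty\sup_{\mathcal Q_{\tau/4}}|N_\sigma|\,d\sigma\le C_\tau\Gamma,\quad \int_{\Lambda\sqrt\rho}^\infty\sup_{\mathcal Q_{\tau/4}}|N_\sigma|\,d\sigma\le\tau\Gamma.\tag{7}$$
By concavity, $G(\widehat P)\le2G((\widehat P+U)/2)$. For small $\kappa$, equations (4), (6) and (7) yield
$$G(\widehat P)\le3C_1\Gamma.\tag{8}$$

Now put $Q=(1-\tau)\widehat P+\tau U$. Then $G(Q)\ge(1-\tau)G(\widehat P)\ge-\tau\Gamma$. The same equations give $\bar{\mathcal D}(Q)\le C_\tau\Gamma$.

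**Step 2: Releasing part of the budget.** Write $\Delta_x=F_{Q_x}-F_U$, and define
$$\theta(x)=\min\Big\{1,\Big(1-\tau\log\frac{\|\Delta_x\|_1}{3s}\Big)_+\Big\},\qquad F_{Q'_x}=F_U+(1-\theta(x)\zeta)\Delta_x .$$
Thus $\theta=1$ where $\|\Delta_x\|_1\le3s$. Wherever $\theta>0$, we have $\|\Delta_x\|_1\le3se^{1/\tau}$. At such points, monotonicity of $F_{Q_x}$ gives $\|\Delta_x\|_\infty\le\sqrt{2\|\Delta_x\|_1}=o(1)$.

As measures,
$$Q'_x=(1-\theta\zeta)Q_x+\theta\zeta U-\theta\zeta'\Delta_x\,dy.$$
Since $Q_x\ge\tau U$, it follows that $Q'_x$ is a probability law and
$$Q_x/4\le Q'_x\le2Q_x/\tau.\tag{9}$$

Define $a:\mathbb T\to\mathbb R^d$ by $a_k(x)=\int_{J_k}(F_{\widehat P_x}-F_U)$. It satisfies $|a(x)-a(x')|_1\le L|x-x'|$. Suppose $\|\Delta_x\|_1\le\|\Delta_{x'}\|_1$. Then
$$F_{Q'_x}-F_{Q'_{x'}}=(1-\theta(x')\zeta)(\Delta_x-\Delta_{x'})-\{\theta(x)-\theta(x')\}\zeta\Delta_x .$$
The logarithmic cutoff gives $0\le\{\theta(x)-\theta(x')\}\|\Delta_x\|_1\le\tau L|x-x'|$. Also $\|\Delta_x-\Delta_{x'}\|_1\le(1-\tau)L|x-x'|$. Therefore
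$$W_1(Q'_x,Q'_{x'})\le L|x-x'|-\tfrac14\min\{\theta(x),\theta(x')\}\,|a(x)-a(x')|_1.\tag{10}$$
In particular, $Q'\in\mathcal Q_{\tau/4}$.

**Step 3: The release costs little.** We claim that
$$G(Q')\ge G(Q)-6\tau\Gamma.\tag{11}$$

First compare the divergences at a fixed $x$ with $\theta(x)>0$, suppressing $x$. We have
$$(Q'-U)^\sigma=(1-\theta\zeta)(Q-U)^\sigma+\Xi_\sigma,\qquad \Xi_\sigma(z)=\theta\int\phi'_\sigma(z-y)\{\zeta(z)-\zeta(y)\}\Delta(y)\,dy .$$
Let $\sigma\le\sigma_0\le1$. Since $\int|v\phi'_\sigma(v)|dv=1$, Young's inequality gives $\|\Xi_\sigma\|_2\le C_\eta\|\Delta\|_2$. On $[0,1]$ we have $U^\sigma\ge1/3$. Outside $[0,1]$, Lemma 2(d) gives $|\Xi_\sigma|\le C_\eta\|\Delta\|_1U^\sigma$. With Lemma 1(ii), these facts imply
$$\int\Xi_\sigma^2/U^\sigma\le C_\eta\mathcal D(U,Q).$$

Set $v=Q^\sigma/U^\sigma-1$ and $e=\Xi_\sigma/U^\sigma$. Multiplying $v$ by a number in $[0,1]$ does not increase $\beta(v)$. Also $\beta''\le16/\tau^2$ on the relevant range, by (9). Taylor's theorem and (5) give
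$$\beta((1-\theta\zeta)v+e)\le\beta(v)+C_\tau\big(\sqrt{\beta(v)}\,|e|+e^2\big).$$
Integrate against $U^\sigma$ and over $\sigma\le\sigma_0$. The divergence increases on this range by at most $C_{\tau,\eta}\sqrt{\sigma_0}\,\mathcal D(U,Q)$.

For $\sigma\ge\sigma_0$, Lemma 2(b) gives $\mathrm{KL}(U^\sigma\|Q'^\sigma)\le C_{\tau,\sigma_0}s^2/\sigma^2$. Nothing changes where $\theta=0$. Hence
$$\bar{\mathcal D}(Q')-\bar{\mathcal D}(Q)\le C_{\tau,\eta}\sqrt{\sigma_0}\,\Gamma+C_{\tau,\sigma_0}s^2\le\tau\Gamma,$$
after choosing $\sigma_0$ and then $\kappa$. Reducing $\kappa$ further, (6) gives $|V(Q)|+|V(Q')|\le\tau\Gamma$.

Next compare the fluctuations. By (7), noise levels above $\Lambda\sqrt\rho$ contribute at most $2\tau\Gamma$. By (9), $|\log(Q_x^\sigma/Q_x'^\sigma)|\le\log(4/\tau)$ everywhere. Outside $J^+=[\frac12-2\eta,\frac12+2\eta]$, this logarithm is $o(1)$ uniformly, by Lemma 2(d). The remaining noise levels therefore contribute at most
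$$\log(4/\tau)\int_0^{\Lambda\sqrt\rho}\sum_{\rm pairs}w_{ij}\int_{J^+}(\delta_{Y_j}+P_{X_j})^\sigma\,dz\,d\sigma+o(\Gamma).$$
The first term has mean at most $32\Lambda\eta\log(4/\tau)\Gamma$. For small $\eta$, our fourth use of Markov's inequality bounds it by $\tau\Gamma$. Adding these estimates in (4) proves (11).

**Step 4: An accurate fit separates many units.** Suppose, for a contradiction, that
$$\int W_1(\widehat P_x,P_x)\,dx\le c_0s.\tag{12}$$
Divide $\mathbb T$ into the grid cubes of side $s$. On each cube, $x\mapsto(f(x_k))_k$ is an isometry onto $[0,s]^d$. Call a cube *good* if $W_1(\widehat P_x,P_x)\le s/(8d)$ throughout it. The error is $2L$-Lipschitz, so each other cube contributes at least $cs^{d+1}$ to (12). For small $c_0$, at least half the cubes are good.

On a good cube, $\theta=1$ and $|d\,a_k(x)-f(x_k)|\le s/8$. Call the concentric cube of side $s/2$ its *core*. By Brouwer's fixed-point theorem, the image of the core under $d\cdot a$ contains $[3s/8,5s/8]^d$. The volumes of the images under $a$ of the good cores therefore sum to at least $\frac12(4d)^{-d}$.

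Call a unit *eligible* if it is treated and its outcome lies in $[\frac14,\frac34]$. Divide every core into cubical cells of side between $H\rho$ and $2H\rho$. A cell has no eligible unit with probability at most $e^{-H^d/4}$. By our fifth use of Markov's inequality, these empty cells have total volume at most $10e^{-H^d/4}$.

The map $a$ enlarges volumes by at most $L^d$. Choose $H=H(d,L)$ so that the empty cells account for at most half of the lower bound on image volume.

In each good core, choose a maximal set of eligible units whose images under $a$ are $2\rho$-separated in $\ell_1$. Balls of radius $(2+2LH\sqrt d)\rho$ about these images cover the images of the nonempty cells. Comparing volumes shows that the union $\mathcal S$ of the chosen sets satisfies
$$|\mathcal S|\ge c_1\rho^{-d}=c_1m.$$

Different cores are at least $s/2$ apart, and $\rho=o(s)$. Thus, for large $n$, the covariates of $\mathcal S$ are $2\rho$-separated in the metric
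$$d_a(x,x')=|a(x)-a(x')|_1+\tau|x-x'|.$$

**Step 5: Bumps reward their own endpoints.** Let
$$u=\tfrac14\sqrt{\rho/\tau},\qquad \psi=2\cdot\mathbf 1_{[-1/2,1/2]}-\mathbf 1_{[-1,1]}.$$
For $y\in[\frac14,\frac34]$, let $\xi_y$ have density $\gamma\psi((\cdot-y)/u)$, with an absolute constant $\gamma\le1/2$ chosen below. This signed measure has zero mass and zero mean. Consequently
$$\|F_{\xi_y}\|_1\le u^2,\qquad \|\xi_y^\sigma\|_1\le C\min\{u,u^3/\sigma^2\}.$$
For $b\in[0,1]$, define
$$g_{b,y}(y')=\ell(U,y')-\ell(U+b\xi_y,y')=\int_0^\infty\!\!\int\phi_\sigma(z-y')\log\Big(1+b\frac{\xi_y^\sigma(z)}{U^\sigma(z)}\Big)dz\,d\sigma .$$
Since $|\xi_y^\sigma|\le U^\sigma/2$,
$$\int_0^1\sup_b|g_{b,y}(y')|\,dy'\le2\int_0^\infty\|\xi_y^\sigma\|_1d\sigma\le Cu^2.\tag{13}$$

To evaluate $g_{1,y}(y)$, substitute $\sigma=uv$. We have $\phi_\sigma(z-y)\le C(1+1/\sigma)U^\sigma(z)$ for all $z$. For $z\in[0,1]$ this follows from $U^\sigma(z)\ge c\min(1,1/\sigma)$. For other $z$, it follows from $U^\sigma(z)\ge\phi_\sigma(z-y)/4$.

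The integrand in $v$ is therefore dominated by $C\min(1,v^{-2})$. Uniformly in $y$,
$$\frac{g_{1,y}(y)}u\longrightarrow\int_0^\infty\mathbb E\log\{1+\gamma\psi^v(vZ)\}dv\ \ge\ \gamma\int_0^\infty\psi^{\sqrt2v}(0)\,dv-C\gamma^2 .$$
Here $\psi^\sigma(0)=2\Pr(|Z|\le\frac1{2\sigma})-\Pr(|Z|\le\frac1\sigma)>0$. Choose $\gamma$ so that the right side is positive. By concavity in $b$, for large $n$,
$$g_{b,y}(y)\ge c\,b\,u.\tag{14}$$

**Step 6: A better competitor.** For $j\in\mathcal S$, put $b_j(x)=(1-d_a(x,X_j)/\rho)_+$. At most one $b_j$ is positive at any point. Each is supported within distance $\rho/\tau=o(s)$ of $X_j$, and hence in the interior of a good cube. Define
$$S_x=U+\sum_{j\in\mathcal S}b_j(x)\xi_{Y_j},\qquad Q^\star=(1-\tau)Q'+\tau S .$$
Each $S_x$ is a probability law with $S_x\ge U/2$. Moreover,
$$\tau W_1(S_x,S_{x'})\le\frac{2\tau u^2}{\rho}\,d_a(x,x')=\tfrac18d_a(x,x').$$

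Within a good cube, this and (10) show that $Q^\star$ is $L$-Lipschitz. At all points outside the interiors of the good cubes, $S=U$ locally. Thus $Q^\star$ is locally $L$-Lipschitz everywhere. Since the torus is geodesic, $Q^\star\in\mathcal K_L$.

We now bound $G(S)$. By (14), the factual pairs with $j\in\mathcal S$ contribute at least
$$c_1m\cdot\frac{c\Gamma}{m\sqrt\rho}\cdot cu\ \ge\ \frac{c_2\Gamma}{\sqrt\tau}.$$
Any other pair whose endpoint is the center of the active bump contributes a nonnegative amount. The remaining pairs lose at most
$$\sum_{{\rm pairs}\ (i,j')}w_{ij'}\sum_{\substack{j\ne j'\ {\rm eligible}\\|X_j-X_i|\le\rho/\tau}}\sup_b|g_{b,Y_j}(Y_{j'})| .$$
This variable does not involve $\widehat P$. Given the covariates and treatments, $Y_{j'}$ is independent of $Y_j$ and has density at most two. The weighted number of nearby treated units has mean at most $C_\tau$. By (13), the variable has mean $O_\tau(u^2)=o(\Gamma)$.

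For Theorem 1, the borrowed rows also lose only $o(\Gamma)$, by Lemma 1(iii) and (13). Hence
$$G(S)\ge c_2\Gamma/\sqrt\tau-o(\Gamma).\tag{15}$$

On the other hand, near-optimality, concavity and (11) give
$$G(\widehat P)+\tau\Gamma\ge G(Q^\star)\ge(1-\tau)^2G(\widehat P)-6\tau\Gamma+\tau G(S).$$
With (8), this implies $G(S)\le(6C_1+7)\Gamma$. It contradicts (15) once $\tau$ is chosen so that $c_2/\sqrt\tau>6C_1+8$.

Thus (12) fails with probability at least $1/3$, and $\mathcal R\ge c_0\kappa\sqrt\Gamma/6$ for large $n$. This proves both lower bounds. ∎

### B.4 Proof of Corollary 1

The assumptions give $m^{1+\vartheta}\ge n$. Binomial tail bounds show that, with probability $1-O(1/n)$, every unit has $s_i\le Cm^{-1/(d+2)}$ and at least $Kp/2$ pooled neighbors from each arm.

On this event, all $r_i$ equal one and $K_{\rm eff}=(\sum_jq_{ij}^2)^{-1}\ge cKp$. Donors beyond distance $2s_i\sqrt{\log n}$ have total probability $O(1/n)$. Theorem 1 of Anonymous (2027) states that, given the covariates and treatments,
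$$\mathbb EW_1(\widehat Q_i,P_{X_i})\le\sum_jq_{ij}|X_i-X_j|+\tfrac12K_{\rm eff}^{-1/2}.$$
The right side is at most $Cm^{-1/(d+2)}\sqrt{\log n}$.

Apply our Theorem 1 to the procedure with $r=1$, using $U$ whenever a donor set is empty. It agrees with NGFM on the event above, so the risks differ by $O(1/n)$.

For arm 1, $\Gamma=p\,m^{-1/(2d)}$. For arm 0, $\Gamma\asymp n^{-1/(2d)}\ge p\,m^{-1/(2d)}$. Since $\vartheta<\frac1{d+2}-\frac1{2d}$, the hypotheses of Theorem 1 hold in both arms. ∎

### B.5 Proof of Proposition 1

Let $P^h_x$ be the average of $P_{x'}$ over the ball of radius $h$ about $x$. Translation invariance gives $P^h\in\mathcal K_1$, and $W_1(P^h_x,P_x)\le h$.

Given $X_i$ and its number $k_i\ge1$ of donors, their outcomes are independent with law $P^h_{X_i}$. Use $\mathrm{KL}\le\log(1+\chi^2)$, Jensen's inequality and Lemma 2(c) to obtain
$$\mathbb E\big[\mathcal D(\widetilde Q_i,P^h_{X_i})\mid X_i,k_i\big]\le\int_0^\infty\log\Big(1+\frac C{k_i\sigma(1+\sigma)}\Big)d\sigma\le\frac{C\log(2k_i)}{k_i}.$$
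The count $k_i$ is binomial with mean of order $mh^d$. Since $\log(2k)\le\log(2m)+k/m$, the expectation over $k_i\ge1$ is $O(\log m/(mh^d))=O(h^2)$. Also $\Pr(k_i=0)=O(h^2)$.

By Lemma 1(i), optimality implies
$$\sum_{k_i\ge1}\mathcal D(\widetilde Q_i,\widehat P_{X_i})\le\sum_{k_i\ge1}\mathcal D(\widetilde Q_i,P^h_{X_i}).$$
Lemma 1(ii) and the triangle inequality now give $\mathbb E\,n^{-1}\sum_iW_1(\widehat P_{X_i},P_{X_i})\le Ch$. As in Section B.1, passing to the integral over $x$ adds $O(n^{-1/(d+2)})$. ∎

## C Limitations

**The fitted class.** The results concern exact or nearly exact minimization over $\mathcal K_L$ with $L$ fixed. Smaller network classes, learned encoders, and checkpoint selection may regularize the fit. Our lower bounds do not cover those procedures.

**The statistical regime.** The lower bounds are worst-case, and the hard instance depends on the sample size. They concern conditional laws and do not imply lower bounds for mean effects. We do not determine the rate for $d=1$, or for factual shares of order $m^{-1/(2d)}$ or less.
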